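\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\operatorname{Id}}
\newenvironment{pf}{\noindent{\bf Proof: }}{\hfill$\Box$\medskip}

\begin{document}
\title{Seven-point identities characterizing\\ a semiparametric family of bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Every copula of the form $uv+\phi(u)\psi(v)$ satisfies $3\tau=2\rho$, a linear identity between the probabilities of the rank patterns of three observations. We ask how many observations are needed for identities of this kind to characterize the family. Among copulas with full support, the answer is seven: three explicit seven-point identities suffice, whereas some copula outside the family satisfies all the six-point identities. For sums of $r$ products, the answer is $3r$ or $3r+1$. For the symmetric subfamily, no finite number of observations suffices.
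\end{abstract}

\section{Introduction}

When the margins of a random pair are continuous and unknown, its copula is seen through the ranks of the data. The ranks of $n$ observations form a permutation, called their pattern, and many measures of association are linear combinations of pattern probabilities. In \cite{AG}, Amblard and Girard study the copulas
\begin{equation}\label{sym}
C_\theta(u,v)=uv+\theta\phi(u)\phi(v),\qquad \theta\in[-1,1],
\end{equation}
and show that Kendall's Tau and Spearman's Rho satisfy $3\tau=2\rho$, whatever the generator $\phi$. This relation extends to the copulas $uv+\phi(u)\psi(v)$, which are considered at the end of \cite{AG} and in \cite{RU}, and are also known as Sarmanov copulas \cite{BW}. In \cite{FN}, it is linked to a partial differential equation. It is a constraint on three observations from which the unknown functions have disappeared. It does not characterize the family, since $\tau=\rho=0$ for every jointly symmetric copula. We therefore ask what the other constraints of this kind are, and how many observations are needed before they characterize the family.

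The corresponding question for a single copula is classical. In \cite{HOE}, independence is characterized among absolutely continuous laws with five observations. Four are sufficient \cite{YAN,KP,BD} and three are not \cite{KP}. Other copulas determined by finitely many pattern probabilities are built in \cite{GGKK}, and tests based on pattern frequencies are studied in \cite{BG}. We know of no such optimal result for a family indexed by unknown functions. Some finite number is easy to obtain by the method of \cite{HOE,GGKK}: integrating the squared $2\times2$ minors of $C(u,v)-uv$ uses eight observations for copulas with full support, and ten in general. We show that the exact number for copulas with full support is seven, and that eight suffice in general. The upper bound is proved for sums of any number of products, such as the copulas of \cite{AGM}.

Section \ref{secdef} describes all the identities. Section \ref{secsym} shows that patterns of bounded length do not detect symmetry, which is why the asymmetric family is the one to characterize. The characterization is proved in Section \ref{secup} and its optimality in Section \ref{seclow}.

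\section{Definition and basic properties}\label{secdef}

Let $I=[0,1]$. The rank of a function on $I^2$ is the dimension of the space spanned by its sections. For a copula $C$, put $H(u,v)=C(u,v)-uv$. Since $C(1,v)=v$ and $H(u,1)=0$, the rank of $C$ exceeds that of $H$ by one. The family $\F_r$ of copulas with rank at most $r$ thus consists of the copulas
\begin{equation}\label{fam}
C(u,v)=uv+\sum_{i=1}^{r-1}\phi_i(u)\psi_i(v).
\end{equation}
The $\phi_i$ and $\psi_i$ can be taken to be linear combinations of sections of $H$, so they are Lipschitz and vanish at $0$ and $1$. The Sarmanov family is $\F_2$. A copula has full support if it gives positive mass to every open rectangle of $I^2$, as does (\ref{sym}) for $|\theta|<1$.

Let $(U_i,V_i)$, $1\le i\le n$, be independent pairs with distribution $C$. For $\pi\in\mathfrak S_n$, let $p_\pi(C)$ be the probability that, for every $i$, the pair with the $i$th smallest $U$ has the $\pi(i)$th smallest $V$. A \emph{pattern functional of order $n$} is a combination $z(C)=\sum_\pi z_\pi p_\pi(C)$. It is also a pattern functional of every higher order. It is an \emph{identity of $\F_r$} if it vanishes on $\F_r$.

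We use the signature of a Lipschitz path $\gamma$ in $E=\R^d$. This is the series $S(\gamma)=1+\sum_{n\ge1}S_n(\gamma)$ of the tensor algebra, whose term of level $n$ is
$$
S_n(\gamma)=\int_{u_1<\dots<u_n}\gamma'(u_1)\otimes\dots\otimes\gamma'(u_n)\,du_1\cdots du_n .
$$
Its classical properties are the following, see \cite{FV}, chapter 7, and \cite{REU}.
\begin{description}
\item[(S1)] A segment with increment $x$ has signature $\exp x$. Concatenation of paths multiplies their signatures.
\item[(S2)] $\log S(\gamma)=\sum_kL_k$, where $L_k$ lies in the space $\Lie_k$ of Lie polynomials of degree $k$ on $E$. Every choice of $L_1,\dots,L_n$ is realized by a polygonal path.
\item[(S3)] Let $\dagger$ be the anti-automorphism of the tensor algebra fixing $E$. Taking the increments of a polygonal path in reverse order changes $S$ into $S^\dagger$, and $L_k^\dagger=(-1)^{k-1}L_k$. Hence $L_k=0$ for even $k$ if the sequence of increments is a palindrome.
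\end{description}
The copula (\ref{fam}) is the scalar product $\gamma(u)\cdot\eta(v)$, where $\gamma(u)=(u,\phi_1(u),\dots,\phi_{r-1}(u))$ and $\eta(v)=(v,\psi_1(v),\dots,\psi_{r-1}(v))$. Let $\pi$ send $y_1\otimes\dots\otimes y_n$ to $y_{\pi(1)}\otimes\dots\otimes y_{\pi(n)}$, and write $z=\sum z_\pi\pi$. Integrating the density $\gamma'(u)\cdot\eta'(v)$ gives
\begin{equation}\label{pair}
z(C)=n!\;S_n(\gamma)\cdot zS_n(\eta).
\end{equation}

\begin{theo}\label{thid}
A pattern functional $z$ of order $n$ is an identity of $\F_r$ if and only if $z$ annihilates $(\R^r)^{\otimes n}$.
\end{theo}
\begin{pf}
Sufficiency follows from (\ref{pair}). Conversely, let $\gamma$ and $\eta$ be polygonal paths of $\R^r$ whose increments $x_1,\dots,x_n$ and $y_1,\dots,y_n$ have positive coordinates. Then $\gamma'\cdot\eta'$ is proportional to a density with copula in $\F_r$, and (\ref{pair}) holds up to a positive factor. Thus the polynomial $S_n(\gamma)\cdot zS_n(\eta)$ in the increments vanishes on an open set, hence identically. By {\bf(S1)}, its multilinear part is $(x_1\otimes\dots\otimes x_n)\cdot z(y_1\otimes\dots\otimes y_n)$.
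\end{pf}

By Schur--Weyl duality \cite{FH}, for $n>r$ the identities form the two-sided ideal of $\R[\mathfrak S_n]$ generated by the antisymmetrizer of $r+1$ letters. Representations of $\mathfrak S_n$ are applied to pattern frequencies under independence in \cite{EZ}.

\begin{ex}
Up to a factor, the only identity of order $3$ of $\F_2$ is $\sum_\pi\sgn(\pi)p_\pi=3\tau-2\rho$, the coefficient of \cite{FL}. It generates all the others. The space of identities of order $n$ has dimension $n!-\binom{2n}{n}/(n+1)$, that is $10$, $78$ and $588$ for $n=4,5,6$.
\end{ex}

For bounded measurable functions $\alpha$ and $\beta$ on $I^n$, called kernels, put
$$
\langle\alpha,\beta\rangle=\mathbb E[\alpha(U_1,\dots,U_n)\beta(V_1,\dots,V_n)].
$$
An \emph{order kernel} depends only on the relative order of its arguments.

\begin{coro}\label{coralt}
If $\alpha$ and $\beta$ are order kernels on $I^n$ and $\alpha$ is antisymmetric in $r+1$ of its variables, then $\langle\alpha,\beta\rangle$ is an identity of order $n$ of $\F_r$.
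\end{coro}
\begin{pf}
Averaging over the labelings of the sample shows that it is a pattern functional. On $\F_r$, antisymmetrizing the integrand produces a minor $\det[\gamma'(u_i)\cdot\eta'(v_j)]$ of size $r+1$, which is zero.
\end{pf}

\section{Symmetry properties}\label{secsym}

From now on, the canonical basis of $E$ is denoted by $e,e_1,\dots,e_{d-1}$, and $\sigma$ is the linear map fixing $e$ and changing the sign of each $e_i$. It acts on paths and on tensors. The following lemma is the Prouhet--Thue--Morse construction.

\begin{lem}\label{lemtm}
If a signature $g$ is fixed by $\sigma$ up to level $k$, then $g\,\sigma(g)$ is fixed by $\sigma$ up to level $k+1$.
\end{lem}
\begin{pf}
The difference $g\,\sigma(g)-\sigma(g)\,g=[g-1,\sigma(g)-g]$ has no term of level below $k+2$.
\end{pf}

\begin{theo}\label{thsym}
For every $n$, there are $1$-Lipschitz functions $\phi$ and $\psi$, vanishing at $0$ and $1$, such that for $0<|\theta|\le1$ the following three copulas have the same pattern probabilities of order $n$:
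\begin{description}
\item[(i)] $uv+\theta\phi(u)\phi(v)$, which is exchangeable and jointly symmetric,
\item[(ii)] $uv+\theta\psi(u)\psi(v)$, which is not radially symmetric,
\item[(iii)] $uv+\theta\phi(u)\psi(v)$, which is not exchangeable.
\end{description}
\end{theo}
\begin{pf}
In $\R^2$, let $g_0$ be the segment $e+e_1$ and let $g_{k+1}$ be $g_k$ followed by $\sigma(g_k)$. Take $g=g_k$ with $k\ge n$ even. This path is a palindrome and ends on the axis $\R e$. After a homothety, the paths $ggg$ and $gg\,\sigma(g)$ are the graphs of functions $\phi$ and $\psi$ on $I$. By Lemma \ref{lemtm}, their signatures agree up to level $n$, so (\ref{pair}) gives the equality of the pattern probabilities. We have $\phi(1-u)=-\phi(u)$, while $\psi=\phi$ on $[0,2/3]$ and $\psi=-\phi$ on $[2/3,1]$. Thus $\psi$ is neither even nor odd about $1/2$, and it is not proportional to $\phi$. The symmetry statements follow, see \cite{AG}, Theorem 2.
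\end{pf}

Hence no condition on patterns of bounded length characterizes the family (\ref{sym}). The next section shows that the larger family $\F_2$ behaves differently.

\section{Characterization by three identities}\label{secup}

We write $\Alt$ for the signed sum over the permutations of the indicated variables. The wedge product of antisymmetric kernels on $I^k$ and $I^l$ is $\alpha\wedge\beta=\Alt(\alpha\otimes\beta)/(k!\,l!)$, and $1$ denotes the constant kernel on $I$. Put
$$
\chi_u(x)=\mathbf 1\{x\le u\},\qquad a_u(x,y)=\sgn(y-x)\chi_u(x)\chi_u(y),\qquad \bar a_u=a_1-a_u .
$$
Fix $r\ge2$. For $\mathbf t=(t_1,\dots,t_{r-1})$, let $W_{\mathbf t}=1\wedge a_{t_1}\wedge\chi_{t_2}\wedge\dots\wedge\chi_{t_{r-1}}$. We define order kernels in the $3r+1$ variables $x_0,\dots,x_r,y_1,\dots,y_r,t_1,\dots,t_r$ by
$$
\alpha=W_{\mathbf t}(x_0,\dots,x_r)\,W_{\mathbf t}(t_r,y_1,\dots,y_r),\qquad
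\beta=\prod_{i=1}^r a_{x_i}(t_i,y_i).
$$
Let $\beta^*=\frac1{96}\Alt_{x_0,x_1,x_2,y_1,y_2}[\bar a_{t_1}(y_1,x_1)\bar a_{t_2}(y_2,x_2)]$ if $r=2$, and $\beta^*=0$ otherwise. The three functionals are
$$
\kappa_1=\langle\alpha,\alpha\rangle,\qquad
\kappa_2=\langle\alpha,\beta-\beta^*\rangle,\qquad
\kappa_3=\langle\Alt_{x_0,\dots,x_r}\beta,\beta\rangle .
$$
By Corollary \ref{coralt}, they are identities of $\F_r$ of order $3r+1$. To show that they characterize $\F_r$, we need an algebraic lemma, in which bivectors are also viewed as skew-symmetric operators.

\begin{lem}\label{lemalg}
Let $\Hs$ be a separable real Hilbert space with $\dim\Hs\ge r$. Let $A,B\in\Lambda^2\Hs$ satisfy $(A\wedge X,B\wedge Y)=0$ for all $X,Y\in\Lambda^{r-2}\Hs$. Then $(A,B)=0$. If $r\ge3$, then $AB=0$. If $r\ge4$, then $A=0$ or $B=0$.
\end{lem}
\begin{pf}
Normalize the scalar products so that wedges of orthonormal vectors have norm one. Let $(h_i)$ be an orthonormal basis and $Z,Z'\in\Lambda^j\Hs$. In finite dimension, $\sum_i(Z\wedge h_i,Z'\wedge h_i)=(\dim\Hs-j)(Z,Z')$. In infinite dimension, $(Z\wedge h_i,Z'\wedge h_i)\to(Z,Z')$. By downward induction, the hypothesis therefore holds for $X,Y\in\Lambda^k\Hs$ and every $k\le r-2$. For $k=0$, it gives $(A,B)=0$. For $k=1$, it reads $(A,B)(X,Y)-(AY,BX)=0$, whence $AB=0$. For $k=2$, all contractions linking $A$ to $B$ then vanish, and it reduces to $(A,Y)(X,B)=0$.
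\end{pf}

\begin{theo}\label{thup}
Let $r\ge2$.
\begin{description}
\item[(i)] A copula with full support belongs to $\F_r$ if and only if $\kappa_1=\kappa_2=\kappa_3=0$.
\item[(ii)] There are three identities of order $4r$ which characterize $\F_r$ among all copulas.
\end{description}
\end{theo}
\begin{pf}
{\bf(i)} Suppose that $C$ has full support, that $\kappa_1=\kappa_2=0$ and that $C\notin\F_r$. We prove that $\kappa_3>0$.

Three rules are used throughout. The same permutation may be applied to the variables of both kernels. If one kernel does not depend on a variable, the other may be integrated in that variable. If one kernel is centered (has zero integral) in a variable, the other may be centered in that variable.

Put $m_u(y)=\int_0^1a_u(x,y)dx$. Centering $\chi_u$, $a_u$ and $\bar a_u$ in all their variables gives
$$
f_u=\chi_u-u,\qquad A_u=a_u-1\wedge m_u,\qquad \bar A_u=A_1-A_u .
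$$
Hence $W_{\mathbf t}=1\wedge\Omega_{\mathbf t}$, where $\Omega_{\mathbf t}=A_{t_1}\wedge f_{t_2}\wedge\dots\wedge f_{t_{r-1}}$ is centered. Checking the six orderings of $x,y,t$ shows that
$$
a_x(t,y)=\tfrac12-2\chi_t(y)+\tfrac32\chi_t(y)\chi_t(x)+\tfrac12\bar a_t(y,x)
$$
for distinct arguments. Centering $a_x(t,y)$ in $x$ and $y$ therefore gives
\begin{equation}\label{M}
M_t(y,x)=\tfrac32f_t(y)f_t(x)+\tfrac12\bar A_t(y,x).
\end{equation}

Let $P$ be the operator representing the form $\langle\cdot,\cdot\rangle$ on the centered functions of $L^2(I)$, with polar decomposition $P=O|P|$. The maps $J=|P|^{1/2}$ and $J'=|P|^{1/2}O^*$ have dense range in $\Hs=(\ker P)^\perp$. For centered kernels $h,h'$ on $I^k$, we have $\langle h,h'\rangle=(J^{\otimes k}h,J'^{\otimes k}h')$. The $Jf_u$ span a dense subspace of $\Hs$, and so do the $J'f_v$. Since $\langle f_u,f_v\rangle=H(u,v)$, the dimension of $\Hs$ is the rank of $H$, which is at least $r$. Put $\mathbf A_u=J^{\otimes2}A_u$ and $\mathbf B_v=J'^{\otimes2}A_v$. These bivectors measure the areas swept by the paths $Jf_u$ and $J'f_v$. The first two steps show that one of these paths sweeps no area.

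\medskip\noindent\emph{Step 1.} Conditioning on the pairs which carry $t_1,\dots,t_{r-1}$ gives
$$
\kappa_1=(r+1)^2\int\langle\Omega_{\mathbf u},\Omega_{\mathbf v}\rangle^2\,d\nu,
\qquad d\nu=dC(u_1,v_1)\cdots dC(u_{r-1},v_{r-1}).
$$
The integrand is continuous and $\nu$ has full support, so the integrand vanishes everywhere. By density, Lemma \ref{lemalg} applies to every pair $(\mathbf A_u,\mathbf B_v)$, and
\begin{equation}\label{orth}
\langle A_u,A_v\rangle=0,\qquad \langle\Omega_{\mathbf u},a_v\otimes h\rangle=0
\end{equation}
for all $u$, $v$, $\mathbf u$ and all kernels $h$ on $I^{r-2}$.

\medskip\noindent\emph{Step 2: either all the $\mathbf A_u$ or all the $\mathbf B_v$ vanish.} For $r\ge4$, this follows from Lemma \ref{lemalg}. Let $r\in\{2,3\}$.

In $\langle\alpha,\beta\rangle$, integrating in $x_0$ replaces the first factor of $\alpha$ by $\Omega_{\mathbf t}(x_1,\dots,x_r)$. The second factor is a signed sum of $r+1$ values of $\Omega_{\mathbf t}$, each omitting one of $t_r,y_1,\dots,y_r$. Those containing both $t_r$ and $y_r$ contribute zero by (\ref{orth}). The other two contribute equally, because $\beta$ is antisymmetric in $(t_r,y_r)$. Thus
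\begin{equation}\label{ab}
\langle\alpha,\beta\rangle=2\Big\langle\Omega_{\mathbf t}(x_1,\dots,x_r)\,\Omega_{\mathbf t}(y_1,\dots,y_r),\ \prod_{i=1}^rM_{t_i}(y_i,x_i)\Big\rangle .
\end{equation}
Expand the product with (\ref{M}). The term without $\bar A$ contributes $2(3/2)^r\Delta$, where
$$
\Delta=\int\!\!\int\langle\Omega_{\mathbf u},f_{v_1}\otimes\dots\otimes f_{v_r}\rangle^2\,d\nu\,dv_r .
$$

If $r=3$, every other term links two copies of a trivector $\mathbf A_u\wedge h$, one index from each, through a bivector $\bar{\mathbf B}=\mathbf B_1-\mathbf B_v$. Since $\mathbf A_u\bar{\mathbf B}=0$, this contraction equals $\pm(h,\bar{\mathbf B}h)\,\mathbf A_u\otimes\mathbf A_u$, which is zero by skew-symmetry.

If $r=2$, write $A=A_{t_1}$ and $K=\bar A_{t_1}(y_1,x_1)\bar A_{t_2}(y_2,x_2)$, and put $F=\langle A(x_1,x_2)A(y_1,y_2),K\rangle$. The terms of (\ref{ab}) with exactly one $\bar A$ vanish, as is seen by exchanging $(x_1,x_2)$ with $(y_1,y_2)$. Hence $\langle\alpha,\beta\rangle=\frac92\Delta+\frac12F$. In $\langle\alpha,\beta^*\rangle$, move $\Alt$ onto $\alpha$. The terms of $\alpha$ containing $t_2$ omit two of the five antisymmetrized variables and disappear, so $\Alt\alpha=3\Alt[A(x_1,x_2)A(y_1,y_2)]$. Integrating in $x_0$ yields
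$$
96\langle\alpha,\beta^*\rangle=24\big\langle A(x_1,x_2)A(y_1,y_2)-A(x_1,y_1)A(x_2,y_2)+A(x_1,y_2)A(x_2,y_1),\,K\big\rangle .
$$
The middle term vanishes by (\ref{orth}). The last equals the first, by the exchange of $x_2$ and $y_2$. Thus $\langle\alpha,\beta^*\rangle=F/2$.

In both cases $\kappa_2=2(3/2)^r\Delta$, so $\Delta=0$. Continuity, full support and density give $J^{\otimes r}\Omega_{\mathbf u}=0$ for all $\mathbf u$. Therefore $\mathbf A_u\wedge X=0$ for all $X\in\Lambda^{r-2}\Hs$, and $\mathbf A_u=0$ because $\dim\Hs\ge r$.

\medskip\noindent\emph{Step 3.} The functional $\kappa_3$ is unchanged when $U$ and $V$ are exchanged, so we may assume that all the $\mathbf A_u$ vanish. By (\ref{orth}), $\langle a_u,a_v\rangle=2\langle m_u,m_v\rangle$. Conditioning on the pairs which carry $x_0,\dots,x_r$ gives
$$
\kappa_3=2^r\Big\langle\Alt_{x_0,\dots,x_r}\prod_{i=1}^rm_{x_i}(y_i),\ \prod_{i=1}^rm_{x_i}(y_i)\Big\rangle .
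$$
The left kernel is a determinant with a row of ones. We may thus replace $m_x(y)$ in it by its centered version $M(y,x)=\int_0^1M_t(y,x)dt$, which differs from it by a function of $y$. After integration in $x_0$,
$$
\kappa_3=2^r\Big\langle\det[M(y_i,x_j)]_{1\le i,j\le r},\ \prod_{i=1}^rM(y_i,x_i)\Big\rangle .
$$
Since the $\mathbf A_u$ vanish, (\ref{M}) allows us to replace $M$ by $\frac32\int f_u\otimes f_u\,du$ in the left kernel. Hence
$$
\kappa_3=3^r\int_{I^r}\det\big[\langle f_{u_i}\otimes f_{u_j},M\rangle\big]\,du_1\cdots du_r .
$$
By (\ref{M}), this matrix is the sum of a skew-symmetric matrix and of $\frac32\Gamma$, where $\Gamma_{ij}=\int_0^1H(u_i,v)H(u_j,v)dv$. Adding a skew-symmetric matrix $K$ to a positive semidefinite matrix $\Gamma$ does not decrease its determinant. Indeed, $\Gamma^{-1/2}K\Gamma^{-1/2}$ has purely imaginary eigenvalues if $\Gamma$ is invertible, and the general case follows by continuity. Thus $\kappa_3\ge(9/2)^r\int\det\Gamma$. This is positive, since $H$ is continuous and has $r$ linearly independent sections.

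\medskip\noindent{\bf(ii)} In the right kernels of $\kappa_1$ and $\kappa_2$, replace $t_1,\dots,t_{r-1}$ by $r-1$ new variables. This gives identities of order $4r$. The proof above applies with $\nu$ replaced by Lebesgue measure, and no longer uses the support of $C$.
\end{pf}

In particular, the law of the ranks of seven observations decides whether a copula with full support is a Sarmanov copula. If the copula is known to be exchangeable, it decides whether it has the form $uv\pm\phi(u)\phi(v)$.

From a sample of size $N$, each $\kappa_j$ is estimated by a bounded $U$-statistic $\hat\kappa_j$ of the ranks, with variance $O(1/N)$ uniformly in $C$. Rejecting when $\max_j|\hat\kappa_j|>N^{-1/3}$ gives a test of $\F_r$ whose size tends to zero and which is consistent against every alternative with full support. Neither the margins nor the generators have to be estimated.

\section{Identities of lower order}\label{seclow}

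A polygonal path is \emph{increasing} if each increment has a positive first coordinate. A \emph{block} is an increasing palindromic path with total increment $Te$, where $T>0$ is its duration. Equivalently, it is the graph of a piecewise linear function on $[0,T]$ which vanishes at the ends and is odd about $T/2$. By {\bf(S3)}, its log-signature is $Te+L_3+L_5+\cdots$. A \emph{chain} is a concatenation of blocks. By the Baker--Campbell--Hausdorff formula, a chain of blocks indexed by $j$ satisfies
\begin{equation}\label{bch}
L_2=0,\qquad L_3=\sum_jL_3^{(j)},\qquad L_5=\sum_j\big(L_5^{(j)}+\lambda_j[e,[e,L_3^{(j)}]]\big)
\end{equation}
for some real numbers $\lambda_j$. We first give a bound valid for every $r$, and then improve it for $r=2$.

\subsection{A general lower bound}

\begin{prop}\label{proplow}
For every $r$, some copula with positive density and rank $r+1$ satisfies all the identities of order $3r-1$ of $\F_r$.
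\end{prop}
\begin{pf}
In $\R^{r+1}$, let $\gamma=\eta=b_1\cdots b_r$. Here $b_i$ is a block of duration $1/r$ in the plane $(e,e_i)$, which is not a segment and has slopes in $[-1/2,1/2]$. The copula $\gamma\cdot\eta$ has rank $r+1$ and density at least $3/4$. A term of $S(b_i)$ containing $e_i$ has level at least $3$. Thus every term of $S_{3r-1}(\eta)$ omits some $e_i$, and lies in a tensor power of an $r$-dimensional space. Theorem \ref{thid} and (\ref{pair}) conclude.
\end{pf}

\subsection{Six observations do not suffice}

Let now $E=\R^3$. We use the action of $SL_3(\R)$ on signatures, as in \cite{DR}. Let $E_\lambda$ be the irreducible module attached to the partition $\lambda$. We recall from \cite{FH} and \cite{REU}, chapter 8, that
\begin{gather*}
\Lie_3\simeq E_{21},\qquad \Lie_5\simeq E_{41}\oplus E_{32}\oplus E_{311}\oplus E_{221},\\
\operatorname{End}E\simeq E_{321}\oplus E_{222},\qquad \operatorname{Sym}^2E_{21}\simeq E_{42}\oplus E_{321}\oplus E_{222}.
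\end{gather*}
An element of $\Lie_3$ is identified with a traceless matrix $N$ through
$$
N([x,[y,z]])=x\,(y\times z)^\top-\tfrac13\det(x,y,z)\Id .
$$
The last three components of an element of $\Lie_5$ are identified with a traceless symmetric bilinear map $R:E\times E\to E$, a symmetric matrix $Q\in\operatorname{Sym}^2E$ and a linear form $\xi$. A Hall basis shows that the bracket embeds $\Lie_3\otimes\Lie_2$ in $\Lie_5$. By Schur's lemma, $\xi$ can therefore be normalized so that
\begin{equation}\label{xi}
\xi=\det(y,z,N(X)\,\cdot\,)\quad\mbox{for the element }[X,[y,z]],\ X\in\Lie_3 .
\end{equation}
We attach $N,R,Q,\xi$ to a path through its terms $L_3$ and $L_5$.

\begin{lem}\label{lemcov}
Let $\gamma$ be a block of duration $1$, and let $\Xi:E^{\otimes6}\to\operatorname{End}E$ be linear and $SL_3$-equivariant. Then $\Xi(S_6(\gamma))$ is a linear combination of $N^2$, $(\tr N^2)\Id$, $\xi(e)\Id$ and the maps
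$$
y\mapsto\det(e,Ne,y)\,e,\qquad y\mapsto R(e,y),\qquad y\mapsto Q(e\times y),\qquad y\mapsto\xi(y)\,e .
$$
\end{lem}
\begin{pf}
Up to permutations of factors, $S_6(\gamma)$ is a combination of $e^{\otimes6}$, $e^{\otimes3}\otimes L_3$, $L_3\otimes L_3$ and $e\otimes L_5$. By Pieri's rule, $E_{321}$ occurs once in each of $\operatorname{Sym}^3E\otimes E_{21}$, $E\otimes E_{32}$, $E\otimes E_{311}$ and $E\otimes E_{221}$. The module $E_{222}$ occurs only in the last of these, and once. Neither occurs in $\operatorname{Sym}^6E$ or $E\otimes E_{41}$, and each occurs once in $\operatorname{Sym}^2E_{21}$. There are thus seven independent equivariant maps, and they are the ones listed.
\end{pf}

The next lemma provides a block for which most of these maps vanish, and which can be freely perturbed. Removing brackets by symmetries and time reversal is a device from control theory \cite{SUS}. Let $\mathcal R$ be the set of signatures of increasing paths, within the Lie group of signatures truncated at level $5$.

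\begin{lem}\label{lemblock}
There is an increasing path with signature $g$ in the interior of $\mathcal R$ such that $gg^\dagger$ is the signature of a block of duration $1$ with the following properties:
\begin{description}
\item[(a)] $L_3$ and $L_5$ are fixed by $\sigma$,
\item[(b)] $\xi(e)=0$, $\tr N^2=0$ and $e\cdot Ne>0$.
\end{description}
\end{lem}
\begin{pf}
For a Lie series, put $\Theta=\big(\frac12(N+\sigma N\sigma),\,\xi(e)\big)$. This map is linear and $\sigma$-invariant. Letting $\operatorname{diag}(t^2,1/t,1/t)$ act shows that it depends only on the terms of $L_3$ and $L_5$ which contain $e$ exactly once. By (\ref{bch}), $\Theta$ is additive under concatenation of chains. It is multiplied by $t$ when the first coordinate is multiplied by $t>0$. Its values on chains thus form a convex cone $\mathcal K$.

We exhibit some points of the closure $\overline{\mathcal K}$. Let $X$ be a Lie polynomial in $e_1,e_2$. By {\bf(S2)}, some polygonal path $h$ of the plane $(e_1,e_2)$ has signature $\exp X$ up to level $5$. Follow $h$, then the segment $e$, then $h$ backwards. The resulting signature is $\exp Y$, where $Y=\exp(\operatorname{ad}X)e$. Add $\varepsilon e$ to every increment, and append the same increments in reverse order. This gives a block. The part of $\log(\exp Y\exp Y^\dagger)$ which is linear in $e$ is $Y+Y^\dagger$, so letting $\varepsilon\to0$ shows that $2\Theta(Y)\in\overline{\mathcal K}$. We use three kinds of $X$.
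\begin{itemize}
\item Take $X=\pm te_2+q/t$, with $q=[e_1,[e_1,e_2]]$ and $t\to0$. Level $3$ of $Y$ tends to $0$, and level $5$ tends to $\pm([q,[e_2,e]]+\frac12[[e_2,q],e])$. The Lie polynomials $Z$ of degree $4$ in $e_1,e_2$ form an irreducible $SL_2$-module of dimension $3$, so the $SL_2$-invariant form $\xi(e)$ vanishes on every $[Z,e]$. By (\ref{xi}), its value on $[q,[e_2,e]]$ is $\det(e_2,e,e_1)=1$. Hence $(0,\pm1)\in\overline{\mathcal K}$.
\item Take $X=e_1$ and $X=e_2$. The first components of $2\Theta(Y)$ add up to $D_1=e_2e_1^\top-e_1e_2^\top$.
\item Take $X=[e_2,e_1]$. The first component of $\Theta(Y)$ is $D_2=ee^\top-\frac13\Id$.
\end{itemize}
Thus $\overline{\mathcal K}$ contains the four points $(D_2,\pm1)$ and $(D_1+D_2,\pm1)$. Note that $\tr D_2^2=2/3$ and $\tr(D_1+D_2)^2=-4/3$.

The set $\mathcal R$ has nonempty interior. Indeed, by {\bf(S2)} and Sard's theorem, for some $k$ the polynomial map $(x_1,\dots,x_k)\mapsto\exp x_1\cdots\exp x_k$ is a submersion somewhere, hence on a dense set. The interior is stable under multiplication by $\mathcal R$ and under stretching of the first coordinate. Since every increasing path can be extended into a block, the interior contains the signature of a block. Consequently, the values of $\Theta$ on chains with interior signature form a convex cone which is dense in $\mathcal K$.

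Choose points of this cone near the four points above. Convex combinations give two points $(D,0)$, with $e\cdot De>0$ and opposite signs of $\tr D^2$. Between them lies a point $(D,0)$ with $e\cdot De>0$ and $\tr D^2=0$. Let $g_0$ be the interior signature of a chain with this value of $\Theta$, and let $g_{k+1}=g_k\,\sigma(g_k)$. By (\ref{bch}), $g_0$ is fixed by $\sigma$ up to level $2$. By Lemma \ref{lemtm}, $g=g_3$ is fixed up to level $5$. The block $gg^\dagger$ therefore satisfies {\bf(a)}, with $N=16D$ and $\xi(e)=0$. A homothety makes its duration equal to $1$.
\end{pf}

\begin{theo}\label{thlow}
Some copula of rank $3$ satisfies all the identities of order $6$ of $\F_2$. It can be chosen jointly symmetric, with a piecewise constant density arbitrarily close to $1$.
\end{theo}
\begin{pf}
We build two blocks $\gamma$ and $\eta$ of duration $1$ and take $C=\gamma\cdot\eta$.

\medskip\noindent\emph{Step 1: the path $\gamma$.} Start from the block of Lemma \ref{lemblock}, and write $L=e+L_3+L_5$. By {\bf(a)} and {\bf(b)}, $\xi=0$, the vector $Qe$ is proportional to $e$, $Ne=pe$ with $p>0$, and $N$ preserves $e^\perp$. Since $\tr N=\tr N^2=0$, the eigenvalues of $N$ on $e^\perp$ are $p\exp(\pm2\mathrm i\pi/3)$. In particular $(p\Id+N)e_1\ne0$, and we can choose $\mu\in e^\perp$ with $\mu\cdot(p\Id+N)e_1=-p^2$.

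Let $c=e\cdot R(e,e)$. For $\delta>0$, and with coordinates indexed by $0,1,2$, put
\begin{gather*}
w=e+e_1/\delta,\qquad N_\delta=N+\delta\,e\mu^\top,\\
R_\delta(x,y)=R(x,y)-c\delta\,[(x_0y_1+x_1y_0)e-(x_1y_2+x_2y_1)e_2].
\end{gather*}
Both $N_\delta$ and $R_\delta$ are traceless. Let $L_\delta$ be obtained from $L$ by these two changes. For $\delta$ small enough, $g_\delta=\exp(L_\delta/2)\exp(-L/2)\,g$ belongs to $\mathcal R$. Moreover $g_\delta g_\delta^\dagger=\exp L_\delta$, because $L$ and $L_\delta$ are fixed by $\dagger$. Fix such a $\delta$. We obtain a block $\gamma$ whose log-signature is $L_\delta$ up to level $5$.

The matrix $N_\delta$ has the same eigenvalues as $N$, and $N_\delta e=pe$. Since $e\cdot R(e,e_1)=0$ by {\bf(a)}, we have
$$
e\cdot N_\delta^2w=p^2+\mu\cdot(p\Id+N)e_1=0,\qquad e\cdot R_\delta(e,w)=c-c=0,\qquad e\cdot Q(e\times w)=0 .
$$
These three maps are traceless, and the other four maps of Lemma \ref{lemcov} vanish. Hence, for every equivariant $\Xi$, the matrix $X=\Xi(S_6(\gamma))$ satisfies
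\begin{equation}\label{kill}
\tr X=0,\qquad e\cdot Xw=0 .
\end{equation}
Finally, $\gamma$ is not contained in a plane: the matrix $N$ of a planar path has rank at most one, whereas $N_\delta$ is invertible.

\medskip\noindent\emph{Step 2: the path $\eta$.} The vectors $\zeta_i=e_i-w_ie$, $i=1,2$, span $w^\perp$. If a block of the plane $(e,e_i)$ is the graph of $\psi$ on $[0,1/4]$, then
$$
L_3=\tfrac12\Big(\int\psi^2\Big)[e_i,[e_i,e]]-\Big(\int v\psi(v)dv\Big)[e,[e,e_i]].
$$
This is a positive multiple $c_i[\zeta_i,[\zeta_i,e]]$ as soon as $\psi\ne0$ and $\int v\psi=-\frac{w_i}2\int\psi^2$. To solve this equation, take nonzero profiles of blocks $\psi_0$ and $\psi_*$ with $\int v\psi_0=0$ and $\int v\psi_*=1$. The implicit function theorem gives solutions $\psi=\varepsilon\psi_0+O(\varepsilon^2)\psi_*$ as $\varepsilon\to0$. Let $b_i$ be the resulting block, and let $\eta=b_1b_2b_2b_1$.

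The path $\eta$ is a block, and it is not contained in a plane. Its term of level $3$ is $\ell=2\sum_ic_i[\zeta_i,[\zeta_i,e]]$. The matrix $N(\ell)$ sends $e$, $\zeta_1$, $\zeta_2$ to $0$, $2c_2\zeta_2$, $-2c_1\zeta_1$, so that
\begin{equation}\label{square}
N(\ell)^2=-4c_1c_2(\Id-ew^\top).
\end{equation}
As $\varepsilon\to0$, the function $\gamma'(u)\cdot\eta'(v)$ tends uniformly to $1$. For small $\varepsilon>0$, $C=\gamma\cdot\eta$ is therefore a copula. It has rank $3$ since neither path is planar, and it is jointly symmetric since both are blocks.

\medskip\noindent\emph{Step 3: the identities.} Let $z$ be an identity of order $6$ of $\F_2$. By Theorem \ref{thid}, it annihilates the sixth tensor power of every plane of $E$. By (\ref{bch}) and {\bf(S3)}, $S_6(\eta)-\frac12\ell\otimes\ell$ is the sum of a tensor over the plane $(e,e_1)$ and a tensor over the plane $(e,e_2)$. Hence $zS_6(\eta)=\frac12z(\ell\otimes\ell)$.

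The map $z$ also annihilates every copy of $E_{42}$ in $E^{\otimes6}$, since such a copy is generated by a highest weight vector involving only two basis vectors. Now $E_{42}$ is the kernel of the surjection $\operatorname{Sym}^2\Lie_3\to\operatorname{End}E$ defined by $X\otimes X\mapsto N(X)^2$. Thus $z(\ell\otimes\ell)=\Lambda(N(\ell)^2)$ for some equivariant linear map $\Lambda:\operatorname{End}E\to E^{\otimes6}$. Its adjoint $\Xi$ is equivariant, because $SL_3$ is stable under transposition. With $X=\Xi(S_6(\gamma))$, equations (\ref{pair}), (\ref{square}) and (\ref{kill}) give
$$
z(C)=\frac{6!}2\tr\big(X^\top N(\ell)^2\big)=-2\cdot6!\,c_1c_2\,(\tr X-e\cdot Xw)=0 .
$$
\end{pf}

Theorems \ref{thup} and \ref{thlow} together answer the question of the introduction.

\begin{coro}
The identities of order $n$ characterize the copulas $uv+\phi(u)\psi(v)$ among copulas with full support if and only if $n\ge7$.
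\end{coro}

\section{Conclusion and further work}

The relation $3\tau=2\rho$ is the first of a sequence of identities, which characterize the Sarmanov family among copulas with full support from order seven on. The results are gathered in Table \ref{tab}.

Three questions are left open. We do not know whether seven observations suffice without the support assumption. For $r\ge3$, we do not know whether the exact order is $3r$ or $3r+1$. Finally, Theorem \ref{thlow} concerns linear identities: it places the six-point pattern law of a copula of rank $3$ in the affine hull of the laws arising from $\F_2$, but does not show that it equals one of them. Whether nonlinear conditions can characterize $\F_2$ with six observations remains to be decided.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Family & Among copulas with full support & Among all copulas\\
\hline
$uv+\theta\phi(u)\phi(v)$ & none & none\\
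$uv+\phi(u)\psi(v)$ & $7$ & $7$ or $8$\\
$\F_r$, $r\ge3$ & $3r$ or $3r+1$ & between $3r$ and $4r$\\
\hline
\end{tabular}
\end{center}
\caption{Smallest order at which the identities of a family characterize it.}
\label{tab}
\end{table}

\begin{thebibliography}{99}
\bibitem{AG} Amblard, C. and Girard, S. (2002). Symmetry and dependence properties within a semiparametric family of bivariate copulas. \emph{J. Nonparametr. Stat.}, 14, 715--727.
\bibitem{AGM} Amblard, C., Girard, S. and Menneteau, L. (2013). Bivariate copulas defined from matrices. arXiv:1310.5560.
\bibitem{BG} Baringhaus, L. and Gr\"ubel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.
\bibitem{BD} Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli}, 20, 1006--1028.
\bibitem{BW} Blier-Wong, C. (2026). Stochastic representation of Sarmanov copulas. arXiv:2601.09016.
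\bibitem{DR} Diehl, J. and Reizenstein, J. (2019). Invariants of multidimensional time series based on their iterated-integral signature. \emph{Acta Appl. Math.}, 164, 83--122.
\bibitem{EZ} Even-Zohar, C. (2020). Patterns in random permutations. \emph{Combinatorica}, 40, 775--804.
\bibitem{FL} Fisher, N. I. and Lee, A. J. (1982). Nonparametric measures of angular-angular association. \emph{Biometrika}, 69, 315--321.
\bibitem{FN} Fredricks, G. A. and Nelsen, R. B. (2007). On the relationship between Spearman's rho and Kendall's tau for pairs of continuous random variables. \emph{J. Statist. Plann. Inference}, 137, 2143--2150.
\bibitem{FV} Friz, P. K. and Victoir, N. B. (2010). \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press.
\bibitem{FH} Fulton, W. and Harris, J. (1991). \emph{Representation Theory: A First Course}. Springer.
\bibitem{GGKK} Glebov, R., Grzesik, A., Klimo\v{s}ov\'a, T. and Kr\'al', D. (2015). Finitely forcible graphons and permutons. \emph{J. Combin. Theory Ser. B}, 110, 112--135.
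\bibitem{HOE} Hoeffding, W. (1948). A non-parametric test of independence. \emph{Ann. Math. Statist.}, 19, 546--557.
\bibitem{KP} Kr\'al', D. and Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities. \emph{Geom. Funct. Anal.}, 23, 570--579.
\bibitem{REU} Reutenauer, C. (1993). \emph{Free Lie Algebras}. Oxford University Press.
\bibitem{RU} Rodr\'{\i}guez-Lallena, J. A. and \'Ubeda-Flores, M. (2004). A new class of bivariate copulas. \emph{Statist. Probab. Lett.}, 66, 315--325.
\bibitem{SUS} Sussmann, H. J. (1987). A general theorem on local controllability. \emph{SIAM J. Control Optim.}, 25, 158--194.
\bibitem{YAN} Yanagimoto, T. (1970). On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.}, 22, 57--63.
\end{thebibliography}
\end{document}
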